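# Evaluating Worst-Case Risk Under Dataset Shift: A Short Proof of Asymptotic Normality

Claude

*Autonomous unpublished manuscript*

## Abstract

A safety review of a prediction model needs reliable error bars on the risks it reports. Subbaswamy, Adams and Saria (2021) estimate a model's worst-case risk under shifts in a conditional distribution. Their main theorem states that the estimator is $\sqrt N$-consistent and asymptotically normal. We give a short proof that rests on one algebraic identity and Chebyshev's inequality. It takes no derivatives and invokes no theorem on debiased machine learning. The printed statement needs two corrections: its density assumption must include a mild margin condition, and its remainder rate omits a term. We show that neither correction can be avoided. In particular, the margin condition is necessary and sufficient, so the proof covers every distribution for which the claimed limit theorem is true.

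## 1 Introduction

A model that is accurate in one hospital can fail in another that serves similar patients but orders different tests. Subbaswamy et al. (2021) measure this danger by the largest average loss over subpopulations of a given size, holding the distribution of some variables fixed. Their estimator uses two learned functions, the conditional expected loss and its conditional quantile. Their Theorem 1 justifies normal confidence intervals even when both are learned slowly.

The published proof checks most of the conditions of Chernozhukov et al. (2018). Because the score is not smooth, it replaces the remaining conditions by an argument using Danskin's theorem, the mean value theorem and two lemmas of Jeong and Namkoong (2020).

We instead subtract the true score from the estimated one. The difference is exactly a sum of three terms. Two have mean zero. The third is uniformly small and vanishes outside a thin band around the quantile. This single identity controls both bias and variance, for both learned functions at once.

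The identity also shows that the theorem, read word for word, is false in two respects, so we do not prove it in that form. A positive density for each value of the fixed variables does not ensure $\sqrt N$-consistency. Also, the stated remainder can be too small when the learners are extremely accurate or the loss is heavy-tailed.

**Contributions:** First, under the original assumptions alone, we prove an expansion of the estimator with an explicit bias (Theorem 1). Second, we deduce the limit theorem under a margin condition and prove that no weaker condition on the distribution suffices (Proposition 2). Third, we give a remainder rate that recovers the printed one under explicit conditions and cannot be improved in general (Section 3.2).

## 2 Methods

We use the setting and estimator of Subbaswamy et al. Brackets $[\cdot]$ around a statement denote its indicator. The expectation $\mathbb E_P$ and the norms $\|\cdot\|_{P,q}$ refer to a fresh observation, with fitted functions held fixed.

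### 2.1 Defining the Worst-Case Risk

The observations $O_i=(W_i,Z_i,V_i)$, $i\le N$, are i.i.d. from $P$. A shift may change the law of $W$ given $Z$, but preserves the law of $Z$ and that of $V$ given $(W,Z)$. Let $\ell=\ell(O)$ be the real-valued loss of a fixed model, and let $\mu_0=\mathbb E_P[\ell\mid W,Z]$. For a proportion $\beta=1-\alpha\in(0,1]$, the **worst-case risk** is

$$
R_{\alpha,0}=\sup\Big\{\tfrac1\beta\,\mathbb E_P[h\mu_0]\;:\;h=h(W,Z)\in[0,1],\ \ \mathbb E_P[h\mid Z]=\beta\Big\}.
$$

For a function $\mu(W,Z)$, write $\eta(\mu)=\inf\{t:P(\mu\le t\mid Z)>\alpha\}$ for its conditional quantile. Put

$$
\eta_0=\eta(\mu_0),\qquad h_0=[\mu_0\ge\eta_0],\qquad \phi_0=\eta_0+\tfrac1\beta h_0(\ell-\eta_0).
$$

Under the assumption below, Appendix A verifies the standard facts

$$
\mathbb E_P[h_0\mid Z]=\beta,\qquad \mathbb E_P[\phi_0]=R_{\alpha,0}. \tag{1}
$$

### 2.2 Constructing the Estimator

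Split the sample into a fixed number $K\ge2$ of folds $I_k$, each of size $N/K$. Fit $\hat\gamma_k=(\hat\mu_k,\hat\eta_k)$ to $\gamma_0=(\mu_0,\eta_0)$ using the data outside $I_k$. Let $\hat h_k=[\hat\mu_k\ge\hat\eta_k]$; a strict inequality works equally well. The estimator is

$$
\hat R_\alpha=\frac1N\sum_k\sum_{i\in I_k}\hat\phi_k(O_i),\qquad
\hat\phi_k=\hat\eta_k+\tfrac1\beta\big\{(\hat\mu_k-\hat\eta_k)_++\hat h_k(\ell-\hat\mu_k)\big\}.
$$

Since $(\hat\mu_k-\hat\eta_k)_+=\hat h_k(\hat\mu_k-\hat\eta_k)$, the score reduces to

$$
\hat\phi_k=\hat\eta_k+\tfrac1\beta\hat h_k(\ell-\hat\eta_k). \tag{2}
$$

Thus $\hat\mu_k$ matters only through the set it selects. Likewise, the influence function of Subbaswamy et al. equals $\psi=\phi_0-R_{\alpha,0}$. Let $\sigma^2=\mathbb E_P[\psi^2]$.

## 3 Results

We first state the limit theorem and its converse (Section 3.1). Two examples then show where the printed statement fails (Section 3.2). The proofs of Theorem 1 and Proposition 2 are in the Appendix.

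### 3.1 Theoretical Results

**Assumption 1** (Subbaswamy et al.). Let $q>2$ and $C>0$. Let $\delta_N\ge N^{-1/2}$ and $\Delta_N>0$ tend to zero, and write $\epsilon_N=\delta_NN^{-1/3}$. Assume (a) $\|\ell\|_{P,q}\le C$. Assume also that for each $k$, with probability at least $1-\Delta_N$:

- (b) $\|\hat\gamma_k-\gamma_0\|_{P,q}\le C$;
- (c) $\|\hat\gamma_k-\gamma_0\|_{P,2}\le\delta_N$;
- (d) $\|\hat\mu_k-\mu_0\|_{P,\infty}\le\epsilon_N$;
- (e) $\|\hat\eta_k-\eta(\hat\mu_k)\|_{P,\infty}\le\epsilon_N$;
- (f) for each $r\in[0,1]$ and almost every $Z$, the conditional law of $\mu_0+r(\hat\mu_k-\mu_0)$ has a positive density at its $\alpha$-quantile.

Here a density is a finite derivative of the distribution function, one-sided if $\alpha=0$. The proof of Theorem 1 does not use (b) or (c). From (f) it uses only that $\mu_0$ has no conditional atom at $\eta_0$.

Define the mass near the quantile, the relevant band, and the noise in that band by

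$$
m(t)=P(|\mu_0-\eta_0|\le t),\qquad A_N=\{|\mu_0-\eta_0|\le3\epsilon_N\},\qquad v_N=\|(\ell-\mu_0)1_{A_N}\|_{P,2}.
$$

The **margin condition** is

$$
m(t)=O(\sqrt t)\quad\text{as }t\downarrow0. \tag{M}
$$

**Remark 1** (When the margin condition holds). If $Z$ is empty or takes finitely many values, (f) already gives $m(t)=O(t)$. The same holds for general $Z$ if the conditional density of $\mu_0$ is bounded near $\eta_0$, uniformly in $Z$. This includes the version smoothed with uniform noise that Subbaswamy et al. use in their experiments.

Finally, define the bias

$$
b_N=\frac1{K\beta}\sum_k\mathbb E_P\big[(\hat h_k-h_0)(\mu_0-\hat\eta_k)\big],
$$

where a summand is set to zero if (d) or (e) fails for its fold.

**Theorem 1.** *Under Assumption 1, $0<\sigma<\infty$ and the following hold.*

*(i) With no further condition,*

$$
\sqrt N(\hat R_\alpha-R_{\alpha,0}-b_N)=\frac1{\sqrt N}\sum_i\psi(O_i)+O_P(\epsilon_N+v_N), \tag{3}
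$$

*where $|b_N|\le5\epsilon_N\,m(3\epsilon_N)/\beta$ and $v_N\le2C\,m(3\epsilon_N)^{1/2-1/q}\to0$.*

*(ii) If (M) holds, then*

$$
\sqrt N\sigma^{-1}(\hat R_\alpha-R_{\alpha,0})=\frac{1}{\sqrt N}\sigma^{-1}\sum_i\psi(O_i)+O_P(\delta_N\vee v_N)\rightsquigarrow\mathcal N(0,1). \tag{4}
$$

The estimator $\hat\sigma^2=\frac1N\sum_k\sum_{i\in I_k}(\hat\phi_k(O_i)-\hat R_\alpha)^2$ is consistent for $\sigma^2$ (Appendix B). Under (M), the usual normal intervals therefore have the correct asymptotic coverage.

By (3), given learners yield an asymptotically linear estimator with influence function $\psi$ exactly when $\sqrt N b_N\to0$ in probability. The next result shows that (M) is the exact condition for all learners allowed by Assumption 1 to do so.

**Proposition 2.** *Suppose $P$ satisfies (a) and the case $r=0$ of (f), but not (M). Then there are a sequence $\delta_N$ and fitted functions satisfying Assumption 1 for which $\sqrt N(\hat R_\alpha-R_{\alpha,0})\to\infty$ in probability along a subsequence.*

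**Remark 2** (Recovering the printed remainder). The printed theorem is (4) with $O_P(\delta_N)$. Assumption 1 remains true when $\delta_N$ is enlarged, so under (M) the printed conclusion always holds for the admissible sequence $\delta_N\vee v_N$. No enlargement is needed if $m(t)=O(t)$ and

$$
\delta_N\ge N^{-(q-2)/(3(q+2))}, \tag{5}
$$

because then $v_N=O(\epsilon_N^{1/2-1/q})=O(\delta_N)$. For a bounded loss the threshold is $\delta_N\ge N^{-1/3}$. This excludes only values $\epsilon_N<N^{-2/3}$, far below the parametric rate.

**Remark 3** (Comparison with the original argument). The original proof uses the bounds $\|\hat h_k-h_0\|_{P,1}=O(\delta_NN^{-1/6})$ and $\|\ell(\hat h_k-h_0)\|_{P,2}=O(\delta_N)$. Neither follows from Assumption 1. If they are granted, our proof gives the printed conclusion verbatim. Replace $A_N$ by $\{\hat h_k\ne h_0\}$, and use $\mathbb E_P[(\ell-\mu_0)^2\mid W,Z]\le\mathbb E_P[\ell^2\mid W,Z]$. Then $\sqrt Nb_N=O_P(\delta_N^2)$, and the noise term is $O(\delta_N)$.

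### 3.2 Examples

In both examples $\alpha=1/2$ and $W$ is uniform on $[-1,1]$. Assumption 1 constrains the learners only through (b)–(f), so we may specify the fitted functions directly.

**A positive density is not enough:** Let $Z$ be uniform on $[0,1]$ and independent of $W$. Take a 0–1 loss with $\mu_0=(1+Z^3W)/2$, and set

$$
\hat\mu_k=\mu_0-\epsilon_NW/2,\qquad \hat\eta_k=1/2.
$$

For each $r$ and almost every $Z$, the variable in (f) is conditionally uniform on a nondegenerate interval centered at $1/2$. So Assumption 1 holds, and $\hat\eta_k=\eta(\hat\mu_k)=\eta_0$ exactly.

Almost surely, $\hat h_k-h_0=-\operatorname{sign}(W)\,[Z^3<\epsilon_N]$. Hence

$$
b_N=-\mathbb E_P\big[Z^3|W|\,[Z^3<\epsilon_N]\big]=-\epsilon_N^{4/3}/8.
$$

For $\delta_N=N^{-1/48}$ this gives $\sqrt Nb_N=-N^{1/36}/8$. By (3), the estimator understates the risk by an unbounded number of standard errors.

**The term $v_N$ is needed:** Let $Z$ be empty, and let $\ell=W+|W|^{-a}G$. Here $G$ is an independent standard normal variable and $0\le a<1/q$. Take $\hat\mu_k=\mu_0=W$ and $\hat\eta_k=\epsilon_N$. Assumption 1 holds, $m(t)=t$ for $t\le1$, and $v_N\asymp\epsilon_N^{1/2-a}$.

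By (2), given $W_1,\dots,W_N$, the remainder $N^{-1/2}\sum_i(\hat\phi_k-\phi_0)(O_i)$ is Gaussian with variance

$$
\frac4N\sum_i[0\le W_i<\epsilon_N]\,|W_i|^{-2a}.
$$

Since $N\epsilon_N\to\infty$, this variance is at least $\epsilon_N^{1-2a}$ with probability tending to one. A Gaussian with standard deviation $s$ falls in $[-x,x]$ with probability at most $x/s$, whatever its mean. So the remainder is not $o_P(v_N)$.

With $a=0$ and $\delta_N=N^{-1/2}$, the remainder has order $N^{-5/12}$, which contradicts the printed $O_P(\delta_N)$. Taking $a$ close to $1/q$ shows that the exponent in (5) is sharp.

## 4 Related Work

**Estimating tail averages of a regression function:** The closest work is Kallus (2023, Theorem 4.2), who uses a score of the form (2) for treatment effects. His threshold is a scalar, corresponding to empty $Z$. He assumes bounded outcomes and a distribution function that is continuously differentiable at the quantile. He also treats nuisance functions that do not arise here. As we recall it, his proof varies the nuisances one at a time and uses a Taylor expansion in the threshold. Identity (7) below removes both steps, and is unchanged for conditional thresholds and unbounded losses.

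Jeong and Namkoong (2020) and Li et al. (2024) prove limit theorems for related estimators that optimize a scalar threshold again on the evaluation fold. Li et al. report errors in the proof of Subbaswamy et al. They also question whether its estimator is debiased, since the error in $\hat\eta_k$ must be handled too. Theorem 1 shows that under (M) it is debiased in both functions.

**Margin conditions:** Conditions like (M) go back to Mammen and Tsybakov (1999). We take from Audibert and Tsybakov (2007) the observation that a plug-in rule errs only near its threshold. Luedtke and van der Laan (2016) and Bonvini and Kennedy (2022) study inference for rules thresholded at a quantile, the latter under an explicit margin condition.

**Cross-fitting and duality:** Conditioning on the training folds and applying Chebyshev's inequality is standard (Chernozhukov et al., 2018; Kennedy et al., 2020). Equation (1) is a conditional form of the representation of Rockafellar and Uryasev (2000). We claim none of these ingredients. Our contribution is the reduction to one identity, together with the sharp conditions that it exposes.

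## 5 Conclusion

The limit theorem for the worst-case risk follows from a direct comparison of the estimated and true scores. The same comparison shows what a reviewer must check before relying on the resulting intervals: the conditional loss must not concentrate too heavily near its conditional quantile. For the nuisance rates in Assumption 1, the exact requirement is $m(t)=O(\sqrt t)$.

## Appendix A: Derivation of Equation 1

The case $r=0$ of (f) concerns only $P$. It implies that $\eta_0$ is finite and that $P(\mu_0=\eta_0\mid Z)=0$. Hence $m(0)=0$ and $\mathbb E_P[h_0\mid Z]=\beta$.

If $\alpha=0$, the only feasible selection is $h_0=1$, so $\phi_0=\ell$ and (1) is immediate.

If $\alpha>0$, then $\mu_0$ lies on each side of $\eta_0$ with conditional probability at least $\alpha\wedge\beta$. Thus $(\alpha\wedge\beta)|\eta_0|^q\le\mathbb E_P[|\mu_0|^q\mid Z]$, and $\|\phi_0\|_{P,q}$ is bounded in terms of $C$ and $\alpha$. For every feasible $h$,

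$$
\mathbb E_P[(h_0-h)\mu_0]=\mathbb E_P[(h_0-h)(\mu_0-\eta_0)]\ge0,
$$

since the last integrand is nonnegative. Therefore $R_{\alpha,0}=\beta^{-1}\mathbb E_P[h_0\mu_0]=\mathbb E_P[\phi_0]$.

In both cases $\sigma<\infty$. To see that $\sigma>0$, note that $\mathbb E_P[\phi_0\mid W,Z]=\eta_0+(\mu_0-\eta_0)_+/\beta$. Given $Z$, the variable $(\mu_0-\eta_0)_+$ is positive with probability $\beta$, and lies below each $t>0$ with positive probability. It is therefore not constant.

## Appendix B: Proof of Theorem 1

Whenever (d) or (e) fails for fold $k$, replace $\hat\gamma_k$ by $\gamma_0$. This uses only data outside $I_k$, and changes the estimator with probability at most $K\Delta_N\to0$. We may therefore assume that (d) and (e) always hold.

**The selections differ only in the band.** Quantiles are monotone and commute with adding constants. So (d) gives $|\eta(\hat\mu_k)-\eta_0|\le\epsilon_N$, and (e) then gives $|\hat\eta_k-\eta_0|\le2\epsilon_N$. If $\hat h_k\ne h_0$, then zero lies between $\hat\mu_k-\hat\eta_k$ and $\mu_0-\eta_0$, which differ by at most $3\epsilon_N$. Consequently

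$$
|\hat h_k-h_0|\le1_{A_N},\qquad |\mu_0-\hat\eta_k|\le5\epsilon_N\ \text{ on }A_N. \tag{6}
$$

**The identity.** Let $D_k=\hat\phi_k-\phi_0$. By (2),

$$
\beta D_k=(\hat h_k-h_0)(\ell-\mu_0)+(\beta-h_0)(\hat\eta_k-\eta_0)+(\hat h_k-h_0)(\mu_0-\hat\eta_k). \tag{7}
$$

The first term has mean zero given $(W,Z)$. The second has mean zero given $Z$, by (1). By (6), the third is at most $5\epsilon_N1_{A_N}$ in absolute value. Hence

$$
b_N=\frac1K\sum_k\mathbb E_P[D_k],\qquad |b_N|\le\frac{5\epsilon_N\,m(3\epsilon_N)}\beta,\qquad \|D_k\|_{P,2}\le\frac{v_N+7\epsilon_N}\beta. \tag{8}
$$

Hölder's inequality and $\|\ell-\mu_0\|_{P,q}\le2C$ give $v_N\le2C\,m(3\epsilon_N)^{1/2-1/q}$. This tends to zero because $m(t)\downarrow m(0)=0$.

**Averaging.** The remainder in (3) equals

$$
\sum_{k=1}^K\frac1{\sqrt N}\sum_{i\in I_k}\big(D_k(O_i)-\mathbb E_P[D_k]\big).
$$

Given the data outside $I_k$, the $k$th term is a sum of independent centered variables with total variance at most $\|D_k\|_{P,2}^2$. Chebyshev's inequality and (8) prove (i).

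Under (M), $\sqrt N|b_N|=O(\sqrt N\epsilon_N^{3/2})=O(\delta_N^{3/2})$. Since $\epsilon_N\le\delta_N$, part (ii) follows from (i) and the classical central limit theorem. ∎

**Variance estimation.** The triangle inequality in the empirical $L^2$ norm gives

$$
\Big|\hat\sigma-\Big(\frac1N\sum_i\psi(O_i)^2\Big)^{1/2}\Big|\le\Big(\frac1N\sum_k\sum_{i\in I_k}D_k(O_i)^2\Big)^{1/2}+|\hat R_\alpha-R_{\alpha,0}|.
$$

The right side is $o_P(1)$ by (8), Markov's inequality and (3). The law of large numbers then yields $\hat\sigma\to\sigma$ in probability.

**Uniformity and unequal folds.** The bounds (8) are nonasymptotic. With Lyapunov's theorem, they give (4) along any sequence $P_N$ for which Assumption 1 and (M) hold with common constants and $\sigma$ is bounded away from zero. If fold sizes differ by at most one, averaging the fold means changes each weight $1/N$ by $O(N^{-2})$. This adds only $O_P(1/N)$ to (3).

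## Appendix C: Proof of Proposition 2

Take $\hat\mu_k=\mu_0$ and $\hat\eta_k=\eta_0\pm\epsilon_N$, with the same sign on every fold. For either sign, Assumption 1 holds after enlarging $C$ if necessary. Write $g=\mu_0-\eta_0$. The two biases satisfy

$$
\beta b_N^+=\mathbb E_P\big[(\epsilon_N-g)[0\le g<\epsilon_N]\big],\qquad
\beta b_N^-=\mathbb E_P\big[(\epsilon_N+g)[-\epsilon_N\le g<0]\big].
$$

These add up to $\mathbb E_P[(\epsilon_N-|g|)_+]\ge\frac12\epsilon_N\,m(\epsilon_N/2)$. For each $N$, choose the sign with the larger bias, so that

$$
\beta b_N\ge\tfrac14\epsilon_N\,m(\epsilon_N/2).
$$

Since (M) fails, there are $t_j\downarrow0$ in $(0,1)$ with $M_j=m(t_j)/\sqrt{t_j}\to\infty$. Let $N_j$ be the least multiple of $K$ that is at least $1/(t_j^3M_j)$. Because $m\le1$, we have $N_j\ge t_j^{-5/2}\to\infty$. Passing to a subsequence, we may take $N_j$ strictly increasing.

Set $\delta_{N_j}=2t_jN_j^{1/3}$, and set $\delta_N=N^{-1/2}$ for all other $N$. This sequence is admissible, since

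$$
\delta_{N_j}\sim2M_j^{-1/3}\to0,\qquad \sqrt{N_j}\,\delta_{N_j}=2t_jN_j^{5/6}\ge1.
$$

Now $\epsilon_{N_j}=2t_j$, so

$$
\beta\sqrt{N_j}\,b_{N_j}\ge\tfrac12\sqrt{N_j}\,t_j\,m(t_j)\ge\tfrac12\sqrt{M_j}\to\infty.
$$

The right side of (3) is $O_P(1)$, and the claim follows. ∎
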